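# How Overcomplete Can a Simplicial Embedding Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Simplicial Embedding (SEM) maps a $d$-dimensional encoder output to $L$ softmax vectors of size $V$, with $LV\gg d$. We ask how many of these dimensions can carry comparable variance, and determine the order of the largest possible effective rank when $L$ is unlimited. If the coordinates are used equally often and the variance per simplex is at least $v\le 1/4$, the answer at positive temperature is $\Theta(d^2V\log(1/v))$. At temperature zero it is $\Theta(d^2V)$. In particular, at most $O(d^2)$ balanced discrete codes can be pairwise independent, however large their vocabulary. For Gaussian encoder outputs, the maximum over all embedders and temperatures falls to $(1+o(1))\,dV$ as $V\to\infty$, and $L=d$ simplices already reach this value. The proofs extend Forster's theorem from signs to softmax vectors and give a sharp inequality for the Gaussian variance of convex cells.

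## 1 Introduction

Lavoie et al. (2023) introduced SEM to learn sparse, overcomplete representations by self-supervision. Their default model expands $512$ encoder features into $65{,}000$ coordinates. They plot covariance spectra as evidence that the softmax counteracts dimensional collapse. Obando-Ceron et al. (2025) later argued that using several simplices raises the effective rank of the representation.

All $L$ simplices, however, are computed from affine functions of the same $d$ numbers. How far can adding simplices go? Algebraic rank does not answer this, since half-planes already have arbitrarily many linearly independent indicators. We therefore study the *effective rank*: the total variance divided by the largest variance in any direction.

We show that it has a ceiling that does not depend on $L$, and we find the order of this ceiling in the encoder dimension, the simplex size and the variance per simplex. We then show that the ceiling depends strongly on the encoder. One can always use $d$ independent simplices, one per coordinate of a Gaussian vector. For a Gaussian encoder this is asymptotically optimal. A suitably irregular encoder improves on it by a factor of order $d$, and at constant variance per simplex no encoder does better.

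## 2 Related work

Dimensional collapse was analyzed by Jing et al. (2022). Masarczyk et al. (2025) observed that a softmax can raise the numerical rank of a matrix by an amount that depends on the temperature. We know of no earlier ceiling for a product of simplices.

The closest result is that of Forster (2002): an $M\times N$ sign matrix realized by homogeneous half-spaces in $\mathbb R^d$ has spectral norm at least $\sqrt{MN}/d$. This gives the upper bound for balanced SEMs with $V=2$ at temperature zero, a case for which we claim no novelty. Sherstov (2008) used it to bound families of nearly orthogonal half-spaces, and Alon, Moran and Yehudayoff (2017) treated unbalanced half-spaces. An argmax cell is an intersection of $V-1$ half-spaces, and a softmax is not invariant under rescaling the data, so these results do not cover SEM. We replace Forster's normalization by the M-estimator of Maronna (1976), and compare pairs of coordinates through both their first and second moments. This gives the optimal dependence on $V$ and on the variance.

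Our Gaussian argument borrows a dichotomy from De, Nadimpalli and Servedio (2021), who studied symmetric convex sets: either the set is thin in some direction, or isoperimetry applies with a large inradius. Centering at the centroid lets us drop symmetry and obtain a sharp inequality. The embedding that attains the Gaussian ceiling is a form of finite scalar quantization (Mentzer et al., 2024).

## 3 The effective rank of Simplicial Embeddings

**Notation.** The encoder output is a random vector $x\in\mathbb R^d$. The logits $z_1,\dots,z_L\in\mathbb R^V$, with $V\ge2$, are affine functions of $x$. This covers a linear embedder followed by BatchNorm at inference. For $\tau>0$,
$$
\bar z_{ij}=\frac{e^{z_{ij}/\tau}}{\sum_k e^{z_{ik}/\tau}},\qquad \hat z=\mathrm{Concat}(\bar z_1,\dots,\bar z_L).
$$
For $\tau=0$, $\bar z_i$ is the one-hot vector of the largest logit. Let $C=\mathrm{Cov}(\hat z)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. We define the effective rank, the variance per simplex and the smallest usage by
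$$
\rho=\frac{\operatorname{tr}C}{\lambda_1},\qquad v=\frac{\operatorname{tr}C}{L},\qquad p=\min_{i,j}\mathbb E\,\bar z_{ij}.
$$
The SEM is *balanced* if $p=1/V$. Always $v\le1$, and a balanced SEM at $\tau=0$ has $v=1-1/V$. Since the weights can absorb any positive $\tau$, it is $v$ that measures how soft the embedding is.

**Assumptions.** We assume $p,v>0$, and at $\tau=0$ that the largest logit of each simplex is almost surely unique. Some dependence on usage is unavoidable: for $L$ equally likely points on a circle, each simplex can isolate one point, giving $\rho=L-1$.

### 3.1 The ceiling for arbitrary encoders

The following theorem allows any law of $x$. Its proof is in Appendix A.

**Theorem 1.**

**(a)** *For every $L$, every $\tau\ge0$, every embedder and every law of $x$,*
$$
\rho\le 1080\,\frac{(d+1)^2}{p}\,\ln\frac8v .
$$

**(b)** *Let $d,V\ge2$ and $n=\lfloor (d+2)/4\rfloor$. There are a law of $x$ and a balanced SEM at $\tau=0$ whose covariance has exactly $n^2(V-1)$ nonzero eigenvalues, all equal. If $V$ is prime and $n$ is a power of $V$, it can consist of $L=n^2$ pairwise independent simplices.*

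**(c)** *Let $d,V\ge2$, $\tau>0$ and $0<v_0\le1/4$. There are a law of $x$ and a balanced SEM at temperature $\tau$ with $v\ge v_0$ and*
$$
\rho\ge \frac{d^2V}{900}\log_2\frac1{v_0}.
$$

For balanced SEMs, parts (a) and (b) give the ceiling $\Theta(d^2V)$ at temperature zero. Parts (a) and (c) show that a soft embedding can exceed it, but the variance per simplex must fall exponentially in the factor gained.

Pairwise independent balanced one-hot simplices have $\rho=L(V-1)$. Part (a) therefore forces $L=O(d^2)$, with a constant independent of $V$.

### 3.2 The ceiling for regular encoders

The distributions in Theorem 1(b,c) spread over many scales. For regular distributions the ceiling is lower by a factor of order $d$. Let $\phi$ and $\Phi$ be the density and distribution function of a standard normal variable $\zeta$, and put
$$
\beta_V=1-\mathrm{Var}\big(\zeta\mid \zeta\le\Phi^{-1}(1/V)\big).
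$$
Then $\beta_2=2/\pi$, $\beta_{13}\approx0.844$, and $\beta_V\to1$.

**Theorem 2.** *There are finite constants $\alpha_V$, depending only on $V$ and tending to $1$ as $V\to\infty$, such that the following holds for every Gaussian $x\in\mathbb R^d$.*

**(a)** *Every balanced SEM, for any $L$ and any $\tau\ge0$, satisfies*
$$
\lambda_1+\dots+\lambda_d\ge\frac{\operatorname{tr}C}{\alpha_VV},\qquad\text{and hence}\qquad\rho\le\alpha_V\,dV .
$$

**(b)** *Every balanced SEM at $\tau=0$ satisfies $\rho\le d(V-1)/\beta_V$.*

**(c)** *If $\mathrm{Cov}(x)$ is nonsingular, some balanced SEM with $L=d$ and $\tau=0$ has $\rho=d(V-1)$.*

At temperature zero, the order $dV$ requires only anti-concentration. Call $x$ *isotropic* if it has mean zero and identity covariance.

**Proposition 3.** *Suppose $x$ is isotropic, $\kappa>0$, and $\Pr(\langle u,x\rangle\ge\kappa)\ge\kappa$ for all unit vectors $u$. Then every balanced SEM at $\tau=0$ has $\rho\le d(V-1)/\kappa^4$. In particular, $\rho=O(dV)$ for every log-concave law.*

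Both results are proved in Appendix B.

## 4 Consequences for the parameters of SEM

**Nominal width can far exceed effective rank.** Take the defaults $d=512$, $V=13$ and $L=5000$ of Lavoie et al. If the encoder output were Gaussian and the discretized codes balanced, the $65{,}000$ coordinates would have effective rank below $7{,}300$. With only $L=512$ one can reach $6{,}144$.

**Many independent codes require an irregular encoder.** For $V=13$ and $d=674$, Theorem 1(b) gives $28{,}561$ pairwise independent balanced codes. By Theorem 2(b), a Gaussian encoder of the same dimension supports fewer than $800$.

**Independent logits are suboptimal.** Suppose $x$ is Gaussian, $\tau=0$, and the logits within each simplex are independent standard normals. Then $\rho\le(1+o(1))\,dV/(2\ln V)$, as shown at the end of Appendix B. In the construction of Theorem 2(c), all logits of a simplex depend on a single direction.

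## 5 Conclusion

The effective rank of a balanced SEM with constant variance per simplex saturates at order $d^2V$. For Gaussian encoders it saturates at $(1+o(1))\,dV$, a value reached with $L=d$. These results concern $\operatorname{tr}C/\lambda_1$. They do not bound entropy-based ranks or probe accuracy, since a probe can exploit directions of small variance. Our extremal encoders need a very large dynamic range, and it remains open whether training produces encoders that exceed the Gaussian ceiling.

## Appendix A. Proof of Theorem 1

We write $|\cdot|$ for Euclidean and Frobenius norms, and set $\xi=(x,1)$ and $D=d+1$.

### A.1 The upper bound

We begin by relating the spectrum of $C$ to correlations with test functions.

**Lemma 1.** *Every square-integrable random vector $\psi$ satisfies $|\mathrm{Cov}(\hat z,\psi)|^2\le\lambda_1\mathbb E|\psi|^2$. If $x$ is isotropic, then $|\mathrm{Cov}(\hat z,x)|^2\le\lambda_1+\dots+\lambda_d$.*

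*Proof.* For a unit vector $a$, Cauchy–Schwarz gives $\mathrm{Cov}(\langle a,\hat z\rangle,\psi_k)^2\le\lambda_1\mathbb E\psi_k^2$. Maximize over $a$ and sum over $k$. For the second claim, put $H=\mathrm{Cov}(\hat z,x)$. Then $C-HH^\top=\mathrm{Cov}(\hat z-Hx)\succeq0$, and $HH^\top$ has rank at most $d$. ∎

The test functions come from Maronna's normalization, whose existence we prove for completeness.

**Lemma 2.** *Suppose $x$ is bounded and has a density, and let $0<m<1/D$. There is an invertible matrix $A$ such that*
$$
y=\frac{A\xi}{\sqrt{1+|A\xi|^2}}\qquad\text{satisfies}\qquad\mathbb E\,yy^\top=mI .
$$

*Proof.* For $M\succ0$, let $F(M)=\mathbb E\ln(1+\xi^\top M\xi)-m\ln\det M$. Fix $q\in(mD,1)$. Each hyperplane $\langle u,\xi\rangle=0$ has probability zero. By compactness of the sphere, there is $h>0$ with $\Pr(|\langle u,\xi\rangle|\ge h)\ge q$ for all unit $u$. If $\Lambda$ is the largest eigenvalue of $M$, then
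$$
F(M)\ge q\ln(1+\Lambda h^2)-mD\ln\Lambda ,
$$
which tends to infinity with $\Lambda$. For bounded $\Lambda$, $F\to\infty$ as the smallest eigenvalue tends to zero. Thus $F$ has a minimizer, and there $\mathbb E[\xi\xi^\top/(1+\xi^\top M\xi)]=mM^{-1}$. Take $A=M^{1/2}$. ∎

Put $\psi=(y,yy^\top)$. Since $|y|\le1$, we have $\mathbb E|\psi|^2\le2mD$. For positive functions $f,g$ of $x$ with mean one, define
$$
\Delta(f,g)=\frac12\,\mathbb E\frac{(f-g)^2}{f+g}\in[0,1].
$$
The next lemma says that if two coordinates of a simplex differ substantially, at least one is correlated with $\psi$.

**Lemma 3.** *In the setting of Lemma 2, suppose $\ln(f/g)$ is affine in $x$. If $|\mathrm{Cov}(f,\psi)|\le m/3$ and $|\mathrm{Cov}(g,\psi)|\le m/3$, then $\Delta(f,g)<3mD$.*

*Proof.* Let $\nu=(f+g)/2$. The hypotheses give
$$
\frac{2m}3I\preceq\mathbb E\,\nu yy^\top\preceq\frac{4m}3I,\qquad\Big|\mathbb E\,\frac{f-g}2\,y\Big|\le\frac m3. \tag{1}
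$$
Write $\frac12\ln(f/g)=a\langle u,A\xi\rangle$ with $|u|=1$ and $a\ge0$, and set $T=\tanh(a\langle u,A\xi\rangle)$. Then $(f-g)/2=\nu T$ and $\Delta(f,g)=\mathbb E\,\nu T^2$.

Suppose $a\ge1$. The number $a\langle u,A\xi\rangle$ has the sign of $\langle u,y\rangle$ and at least its magnitude. Since $\tanh t\ge3t/4$ on $[0,1]$,
$$
\mathbb E\,\nu T\langle u,y\rangle\ge\frac34\,\mathbb E\,\nu\langle u,y\rangle^2\ge\frac m2 .
$$
This contradicts (1). Hence $a<1$, so $T^2\le\min(1,|A\xi|^2)\le2|y|^2$. By (1), $\Delta(f,g)\le8mD/3$. ∎

For $\tau>0$, let $p_{ij}=\mathbb E\bar z_{ij}$ and $f_{ij}=\bar z_{ij}/p_{ij}$. Draw $i$ uniformly from $[L]$, then draw $j,k$ independently from $(p_{i1},\dots,p_{iV})$. Let $\boldsymbol\Delta=\Delta(f_{ij},f_{ik})$ be the resulting random number.

**Lemma 4.** *Suppose $\tau>0$ and $x$ is bounded and has a density. Put $s=108D^2\lambda_1/(Lp)$. Then*
$$
\mathbb E\boldsymbol\Delta\ge v/4,\qquad\Pr(\boldsymbol\Delta\ge\theta)\le s/\theta\quad\text{for all }\theta\in(0,1].
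$$

*Proof.* The function $\Delta$ is convex in its second argument. Also $\sum_kp_{ik}f_{ik}=1$ and $f_{ij}+1\le2/p_{ij}$. Therefore
$$
\sum_kp_{ik}\Delta(f_{ij},f_{ik})\ge\Delta(f_{ij},1)\ge\frac{p_{ij}}4\mathrm{Var}f_{ij}=\frac{\mathrm{Var}\,\bar z_{ij}}{4p_{ij}} .
$$
Multiplying by $p_{ij}/L$ and summing proves the first claim.

For the second, apply Lemma 2 with $m=\theta/(3D)$. The softmax denominator cancels in $f_{ij}/f_{ik}$, so the logarithm of this ratio is affine. By Lemma 3, $\boldsymbol\Delta\ge\theta$ forces one of $f_{ij},f_{ik}$ to have covariance with $\psi$ of norm above $m/3$. A union bound, Markov's inequality and Lemma 1 give
$$
\Pr(\boldsymbol\Delta\ge\theta)\le\frac{18}{m^2L}\sum_{i,j}\frac{|\mathrm{Cov}(\bar z_{ij},\psi)|^2}{p_{ij}}\le\frac{18\lambda_1\cdot2mD}{m^2Lp}=\frac s\theta .\qquad∎
$$

**Proof of Theorem 1(a).** The quantities $\rho,v,p$ are continuous under almost sure convergence of the bounded vector $\hat z$. Letting $\tau\downarrow0$ reduces the claim to $\tau>0$. Next, replace $x$ by $x\mathbf 1_{\{|x|\le k\}}+U/k$, with $U$ independent and uniform on the unit ball, and let $k\to\infty$. This reduces the claim to the setting of Lemma 4, where
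$$
\frac v4\le\int_0^1\min(1,s/\theta)\,d\theta .
$$
The integrand is at most $\sqrt{s/\theta}$, so $s\ge v^2/64$. If $s\le1$, the integral equals $s(1+\ln(1/s))$, and thus
$$
v/s\le4+8\ln(8/v)\le10\ln(8/v).
$$
The same bound is trivial if $s>1$. Finally, $\rho=Lv/\lambda_1=108D^2v/(ps)$. ∎

### A.2 The constructions

We use the standard tropical device of making one term of a sum dominate through quadratic exponents.

**Proof of Theorem 1(b).** Work in $\mathbb C^{2n-1}\subseteq\mathbb R^d$, with coordinates $k=0,\dots,2n-2$. Let $\omega=\exp(2\pi\sqrt{-1}/V)$, and choose $B>1$ with $4/(B-1)<1-\cos(2\pi/V)$. Draw $b\in\{0,\dots,n-1\}$ and $t\in\mathbb Z_V^{2n-1}$ independently and uniformly, and set
$$
x_k=\omega^{t_k}B^{2kb}.
$$

Let $S\subseteq\mathbb Z_V^n$ be such that, for uniform $s\in S$, the difference of any two distinct coordinates of $s$ is uniform. For example, take $S=\mathbb Z_V^n$. Index $s$ by $0,\dots,n-1$ and extend it by zeros. For each $a\in\{0,\dots,n-1\}$ and $s\in S$, take one simplex with logits, indexed by $j\in\mathbb Z_V$,
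$$
\mathrm{Re}\sum_k\omega^{s_{k-a}-j}B^{2ka-k^2}x_k
=B^{(a+b)^2}\sum_kB^{-(k-a-b)^2}\cos\frac{2\pi(s_{k-a}+t_k-j)}V .
$$
In the last sum, the term $k=a+b$ has weight one, and the other weights total at most $2/(B-1)$. By the choice of $B$, the unique largest logit has index
$$
J_{a,s}=s_b+t_{a+b}.
$$
This index is uniform, so the SEM is balanced.

Apply the unitary Fourier transform within each simplex. The nonconstant coordinates become $V^{-1/2}\omega^{lJ_{a,s}}$ for $l=1,\dots,V-1$, and have mean zero. Averaging first over $t$ gives their covariances:
$$
\frac1V\,\mathbb E\,\omega^{lJ_{a,s}-l'J_{a',s'}}=\frac{\mathbf 1\{a=a',\,l=l'\}}{Vn}\sum_{b=0}^{n-1}\omega^{l(s_b-s'_b)} .
$$
So $C$ splits into $n(V-1)$ blocks $GG^*/(Vn)$, where $G_{s,b}=\omega^{ls_b}$. The assumption on $S$ gives $G^*G=|S|I_n$. Each block therefore has $n$ nonzero eigenvalues, all equal to $|S|/(Vn)$.

If $V$ is prime and $n=V^r$, identify the indices of $s$ with $\mathbb F_V^r$ and let $S$ be the set of linear functionals. Then $G$ is square, so $GG^*=nI$. Distinct simplices have zero cross-covariance, which for one-hot vectors means independence. ∎

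At positive temperature, a simplex can ignore data of small magnitude. This lets us stack copies of the construction at different scales.

**Proof of Theorem 1(c).** Let $x^\circ,z^\circ,\hat z^\circ,C^\circ$ be the objects of part (b). Put
$$
K=\lfloor\log_2(1/v_0)\rfloor-1\ \ge\ \tfrac13\log_2(1/v_0).
$$
Draw $N\in[K]$ independently, with $\Pr(N\ge k)=2^{1-k}$, and let $x=\Lambda^{2N}x^\circ$. For each $k\in[K]$, take $2^{k-1}$ copies of the whole embedder with weights multiplied by $\Lambda^{1-2k}$. Their logits are $\Lambda^{2(N-k)+1}z^\circ$. Adding one to all coordinates of $t$ permutes the logits of every simplex cyclically, so this SEM is balanced for every $\Lambda$.

As $\Lambda\to\infty$, the centered output of a copy of type $k$ tends to $\mathbf 1_{\{N\ge k\}}(\hat z^\circ-\mathbb E\hat z^\circ)$. The covariance tends to $\Gamma\otimes C^\circ$, where $\Gamma$ has entry $2^{1-\max(k,k')}$ between copies of types $k$ and $k'$. The nonzero eigenvalues of $\Gamma$ are those of the $K\times K$ matrix with entries
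$$
2^{(k-1)/2}\,2^{1-\max(k,k')}\,2^{(k'-1)/2}=2^{-|k-k'|/2}.
$$
This matrix has trace $K$ and row sums below $6$. In the limit, therefore,
$$
\rho>\frac{Kn^2(V-1)}6,\qquad v=\frac{K(1-1/V)}{2^K-1}>2^{-K-1}\ge v_0 .
$$
Both strict inequalities persist for large finite $\Lambda$. To conclude, use $n\ge d/5$ and $V-1\ge V/2$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 3

The embedder absorbs affine changes of coordinates. Passing to the affine hull of the support if necessary, we may assume $x$ is isotropic. For one balanced simplex $i$, put
$$
f_j=V\bar z_{ij},\qquad c_j=\mathbb E f_jx,\qquad Q_i=\frac1V\sum_j|c_j|^2 .
$$
Lemma 1 gives
$$
d\lambda_1\ge\lambda_1+\dots+\lambda_d\ge\frac1V\sum_iQ_i. \tag{2}
$$
Let $\delta_j$ be $d$ minus the trace of the covariance of $x$ under the law reweighted by $f_j$. The law of total variance gives
$$
Q_i=\frac1V\sum_j\delta_j. \tag{3}
$$

Let $\gamma$ be the standard Gaussian measure. We use five known facts.

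1. Marginals of log-concave functions are log-concave (Prékopa, 1973). A probability measure with log-concave density relative to $\gamma$ has covariance $\preceq I$ (Brascamp and Lieb, 1976).
2. A set of Gaussian measure $q$ has Gaussian perimeter at least $\mathcal I(q)=\phi(\Phi^{-1}(q))$ (Borell, 1975). The function $\mathcal I$ increases on $[0,1/2]$, and $\mathcal I(q)/q\to\infty$ as $q\to0$.
3. For smooth Lipschitz $g$, $\mathbb E_\gamma|g-\mathbb E_\gamma g|\le\sqrt{\pi/2}\;\mathbb E_\gamma|\nabla g|$ (Pisier, 1986).
4. A log-concave law on $\mathbb R$ with variance $\sigma^2$ has density at most $1/\sigma$, and mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007).
5. $\mathrm{Var}(\zeta\mid\zeta\le t)$ increases with $t$ (Sampford, 1953).

Put $h(t)=\phi(t)/\Phi(t)$, $r(t)=t+h(t)$ and $\delta_*(t)=h(t)r(t)$. Given $\zeta\le t$, the variable $t-\zeta$ has mean $r(t)$ and variance $1-\delta_*(t)=r'(t)$. Thus $r$ increases from $0$ to $\infty$, and $\delta_*$ decreases by Fact 5.

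We first show that half-spaces have the largest total variance among cells of a given measure.

**Lemma 5.** *If $P$ is a convex polyhedron with $\gamma(P)=\Phi(t)$, $t\in\mathbb R$, then*
$$
\delta:=d-\operatorname{tr}\mathrm{Cov}_\gamma(x\mid x\in P)\ge\delta_*(t).
$$
*Half-spaces attain equality.*

*Proof.* Let $c$ be the Gaussian centroid of $P$, and let $r_0>0$ be its distance to the nearest facet hyperplane. Apply the divergence theorem to $(x-c)\phi_d(x)$, where $\phi_d$ is the density of $\gamma$. With $\mathbf n$ the outer normal, Fact 2 gives
$$
\delta=\frac1{\gamma(P)}\int_{\partial P}\langle x-c,\mathbf n\rangle\,\phi_d\ \ge\ r_0h(t).
$$
This settles the case $r_0\ge r(t)$.

Otherwise $r_0=r(s)$ for some $s<t$. Let $Y$ be the distance from $x$ to that hyperplane, given $x\in P$. Let $Y'$ be $s-\zeta$ given $\zeta\le s$. Both have mean $r_0$. Call their densities $q_1$ and $q_2$. By Fact 1, $q_1/q_2$ is log-concave on $(0,\infty)$, so the set on which it is at least one is an interval, with endpoints $y_1\le y_2$.

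If $y_2<\infty$, integrating $(y-y_1)(y-y_2)(q_1-q_2)\le0$ gives $\mathrm{Var}\,Y\le\mathrm{Var}\,Y'$. If $y_2=\infty$, then $(y-y_1)(q_1-q_2)$ is nonnegative with integral zero, so the two laws agree. In both cases, the variance normal to the facet is at most $1-\delta_*(s)\le1-\delta_*(t)$. Each orthogonal direction has variance at most one by Fact 1. The equality for half-spaces follows from the definition of $\delta_*$. ∎

Positive temperatures require a counterpart for functions.

**Lemma 6.** *For each $\eta\in(0,1)$ there is $K_\eta$, independent of $d$, with the following property. Let $\mu=f\gamma$ be a probability measure, where $\ln f$ is smooth and concave with bounded gradient. Let $c$ be its mean and $\delta=d-\operatorname{tr}\mathrm{Cov}(\mu)$. If $\delta\le1-\eta$ and $|c|^2\le1/\eta$, then*
$$
\mathrm{Var}_\gamma f\le K_\eta(\delta+|c|^2).
$$

*Proof.* All implied constants depend only on $\eta$. Put $w=\nabla\ln f(c)$ and
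$$
R(x)=\ln f(c)+\langle w,x-c\rangle-\ln f(x).
$$
Then $R$ is convex and nonnegative, with $R(c)=0$. Let $g=e^{-R}$, $\gamma_w=\mathcal N(w,I)$ and $Z=\mathbb E_{\gamma_w}g\le1$, so that $\mu=g\gamma_w/Z$. Integration by parts gives
$$
\mathbb E_\mu\nabla R=w-c,\qquad\mathbb E_\mu\langle\nabla R,x-c\rangle=\delta. \tag{4}
$$
Convexity gives $R(x)\le\langle\nabla R(x),x-c\rangle$, so $\mathbb E_\mu R\le\delta$.

*Step 1: the gradient of $R$ is small.* Fact 1 and $\delta\le1-\eta$ imply $\mathrm{Cov}(\mu)\succeq\eta I$. Let $\varepsilon=\sqrt\eta/9$ and $|x_0-c|\le\varepsilon$. By Fact 4, every half-space containing $x_0$ has $\mu$-mass at least $1/e-1/9>1/4$. By convexity, $R\ge R(x_0)$ on one such half-space. Hence $R(x_0)\le4\delta$.

Where $\nabla R(x)\ne0$, choose $x_0=c+\varepsilon\nabla R(x)/|\nabla R(x)|$. Then
$$
4\delta\ge R(x)+\langle\nabla R(x),x_0-x\rangle\ge\varepsilon|\nabla R(x)|-\langle\nabla R(x),x-c\rangle .
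$$
By (4), $\mathbb E_\mu|\nabla R|\le M\delta$ with $M=5/\varepsilon$. Consequently
$$
|w|\le|c|+M\delta,\qquad\mathbb E_{\gamma_w}|\nabla g|\le M\delta Z. \tag{5}
$$

*Step 2: $Z$ is bounded below.* For $s\in[2,3]$, Markov's inequality gives
$$
Z/2\le Z\mu(R\le s)\le\gamma_w(R\le s)\le e^3Z .
$$
If $e^3Z\le1/2$, then (5), the coarea formula and Fact 2 give
$$
MZ\ge\int_2^3e^{-s}\,\mathcal I\big(\gamma_w(R\le s)\big)\,ds\ge e^{-3}\,\mathcal I(Z/2).
$$
Since $\mathcal I(q)/q\to\infty$ as $q\to0$, we have $1/Z=O(1)$ in either case.

*Step 3: the variance.* Let $G=g/Z-1$. Step 2 gives $|G|=O(1)$, while Fact 3 and (5) give $\mathbb E_{\gamma_w}|G|=O(\delta)$. So $\mathbb E_{\gamma_w}G^2$ and $\mathbb E_{\gamma_w}G^4$ are $O(\delta)$.

Let $\ell=d\gamma_w/d\gamma$, so that $f=(1+G)\ell$. Since $|w|=O(1)$, both
$$
\mathbb E_\gamma(\ell-1)^2=e^{|w|^2}-1\quad\text{and}\quad\mathbb E_{\gamma_w}(\ell-1)^2=e^{3|w|^2}-2e^{|w|^2}+1
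$$
are $O(|w|^2)$. By Cauchy–Schwarz,
$$
\mathbb E_\gamma(f-\ell)^2=\mathbb E_{\gamma_w}G^2+\mathbb E_{\gamma_w}G^2(\ell-1)=O(\delta+\sqrt\delta\,|w|).
$$
Thus $\mathrm{Var}_\gamma f=O(\delta+|w|^2)$, and (5) completes the proof. ∎

**Proof of Theorem 2.** At $\tau=0$, each cell is a polyhedron of measure $1/V$. Lemma 5 and (3) give $Q_i\ge\beta_V$. Since $\operatorname{tr}C=L(V-1)/V$, inequality (2) proves (b). It also proves (a) at $\tau=0$ for any $\alpha_V\ge1/\beta_V$.

Now let $\tau>0$. Each $\ln f_j$ is an affine function minus a log-sum-exp, so it is smooth and concave with bounded gradient. Hence $\delta_j\ge0$. Also $\mathrm{Var}f_j\le V$, because $f_j\le V$ and $\mathbb Ef_j=1$. We claim that, whenever $V\ge K_\eta/\eta$,
$$
\frac{\mathrm{Var}f_j}V\le\frac{\delta_j}{1-\eta}+\eta|c_j|^2 .
$$
If $\delta_j>1-\eta$ or $|c_j|^2>1/\eta$, the right side exceeds one. Otherwise the claim follows from Lemma 6. Averaging over $j$ and using (3) yields
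$$
\sum_j\mathrm{Var}\,\bar z_{ij}\le\Big(\frac1{1-\eta}+\eta\Big)Q_i .
$$
For arbitrary $V$, the same case split with $\eta=1/2$ gives this bound with the factor $4+2K_{1/2}$. Since $\eta$ can tend to zero as $V\to\infty$, we obtain $\operatorname{tr}C\le\alpha_V\sum_iQ_i$ with $\alpha_V\to1$. Inequality (2) now proves (a).

For (c), take $z_{ij}=\sum_{l=1}^{j-1}\big(x_i-\Phi^{-1}(l/V)\big)$ for $i\in[d]$. Simplex $i$ records which of $V$ equally likely intervals contains $x_i$. These simplices are independent and balanced, so $\rho=d(V-1)$. ∎

**Proof of Proposition 3.** The hypothesis for $u$ and $-u$ forces $\kappa\le1/2$. Fix a simplex, and subtract from all its logits one that is largest at the origin, say logit $j_0$. The logits become $\langle w_j,x\rangle+b_j$ with $b_j\le0$, and logit $j_0$ is zero. Balance forces $w_j\ne0$ for $j\ne j_0$. Put $u_j=w_j/|w_j|$ for these $j$, and $u_{j_0}=0$.

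Let $F(x)\ge0$ be the largest logit and $J$ its index. Then $\langle w_J,x\rangle=F(x)-b_J\ge0$, so $\langle u_J,x\rangle\ge0$. For an independent copy $x'$, define $T(x)=\Pr_{x'}(F(x')>F(x))$.

If $J=j_0$, then $T(x)=1-1/V\ge\kappa$. If $J\ne j_0$ and $\langle u_J,x\rangle<\kappa$, then $F(x')>F(x)$ whenever $\langle u_J,x'\rangle\ge\kappa$, so again $T(x)\ge\kappa$. Thus $T(x)<\kappa$ implies $\langle u_J,x\rangle\ge\kappa$.

The variable $1-T(x)$ is the distribution function of $F(x)$ evaluated at $F(x)$, so $\Pr(T(x)<\kappa)\ge\kappa$. Therefore
$$
\kappa^2\le\mathbb E\langle u_J,x\rangle=\frac1V\sum_j\langle u_j,c_j\rangle\le\sqrt{Q_i}.
$$
Inequality (2) gives the claim. For isotropic log-concave laws, Fact 4 allows $\kappa=1/(2e)$. ∎

Finally, we verify the last claim of Section 4. If the logits of a simplex are independent standard normals, its weight vectors $w_j$ are orthonormal. The same Cauchy–Schwarz step gives
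$$
\sqrt{Q_i}\ge\mathbb E\max_j\langle w_j,x\rangle=(1+o(1))\sqrt{2\ln V},
$$
and (2) yields $\rho\le(1+o(1))\,dV/(2\ln V)$.
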